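# The exact price of an unknown mean in estimating a lifetime distribution from residual lives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewal process in equilibrium, with continuous lifetime distribution function $G$ and mean lifetime $\mu(G)$, has residual life density $f=(1-G)/\mu(G)$. Watelet estimated $G=1-f/f(0)$ from $n$ independent residual lives by means of a monotonized histogram. We determine how far the uniform error can be reduced when $G$ is Hölder continuous with unknown exponent $\alpha\in(0,1]$ and unknown constant, and has bounded mean. Put $q=\alpha/(2\alpha+1)$.

In the almost sure sense, one estimator attains the exact minimax error on all these classes. The monotonized histogram, with any preassigned partitions, loses at least the factor $2^{1-q}$ in the worst case.

In $p$-th mean, exact adaptation is possible if $\mu(G)$ is known. If it is unknown, then among estimators which keep the optimal rate on Lipschitz classes the least possible loss is exactly the factor

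$$\max\Big\{1,\ 2\Big(\frac{p(1-\alpha)}{6\alpha}\Big)^{q}\Big\}.$$

For the expected error, this factor is 1 if and only if $\alpha$ is at least a threshold which is approximately $0.657$.

## 1. Introduction.

### 1.1. Introductory example.

Watelet's thesis starts from a city whose street lamps have had their bulbs replaced, on failure, for a long time. For each of $n$ lamps one records how much longer the present bulb lasts. The aim is to recover the lifetime distribution.

Suppose that a small fraction of bulbs fail almost at once. Such bulbs are hardly ever found in service, so they leave only a faint trace in the data. Yet they shift the lifetime distribution function by their whole fraction. An estimator which reacts to faint traces will sometimes invent defective bulbs, and one which ignores them will sometimes miss real ones. We compute the cost of this conflict.

### 1.2. Mathematical model.

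Let $G$ be a distribution function with $G(0)=0$ and finite mean $\mu(G)$. The observations $X_1,X_2,\dots$ are independent, with density $f=(1-G)/\mu(G)$ on $[0,\infty)$. Their law is $F$, and $F_n$ is the empirical measure of the first $n$ of them.

For a nonrandom partition $0=t_1<t_2<\dots$ of $[0,\infty)$, which may depend on $n$, the monotonized histogram and the resulting estimator of $G$ are

$$\text{(i)}\qquad \tilde f_n(x)=\min_{t_i\le x}\ \max_{t_j>x}\frac{F_n[t_i,t_j)}{t_j-t_i},\qquad \tilde G_n=1-\tilde f_n/\tilde f_n(0);$$

see Watelet, 3.15.B. Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$. When $G$ has a bounded derivative and satisfies a tail condition, bins of width proportional to $n^{-1/3}$ give $\|\tilde G_n-G\|=o(n^{-1/3}\log n)$ a.s. (Watelet, 3.13.A and theorem 5.4).

### 1.3. The problem.

For $0<\alpha\le1$, let $\mathcal G(\alpha,L,\mu)$ consist of those $G$ for which

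$$|G(x)-G(y)|\le L|x-y|^\alpha\quad\text{for all }x,y,\qquad \mu(G)\le\mu .$$

The least mean compatible with the first condition is $\mu_0=\alpha L^{-1/\alpha}/(\alpha+1)$. We always assume $\mu>\mu_0$. Put

$$q=q_\alpha=\frac{\alpha}{2\alpha+1},\qquad r_n=\frac12\Big(\frac{2(\alpha+1)}{\alpha}\,L^{1/\alpha}\mu\,\frac{\log n}{n}\Big)^{q}.$$

It will be seen that $r_n$ is the exact minimax error. We ask which multiples of $r_n$ can be attained without knowledge of $\alpha$, $L$ and $\mu$. We ask this both almost surely and for the normalized risk

$$\mathcal R_n(\hat G_n)=r_n^{-1}\sup_{G\in\mathcal G(\alpha,L,\mu)}\big(E\|\hat G_n-G\|^p\big)^{1/p},\qquad p>0 .$$

Given $p$ and $\gamma\in(0,1]$, we say that $(\hat G_n)$ *keeps the rate at $\gamma$* if, for all $L'$ and $\mu'$,

$$\sup_{G\in\mathcal G(\gamma,L',\mu')}E\|\hat G_n-G\|^p\le n^{-pq_\gamma+o(1)} .$$

For $\alpha\le\gamma$ put

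$$\rho=2\Big(\frac{p\,(q_\gamma-q)}{2q}\Big)^{q}.$$

### 1.4. Method of solution.

We keep the min-max form of 1.2.(i), but replace the flat averages by peaked ones and add an antisymmetric penalty. This handles every point except the origin at no cost.

As Cox (1969) proposed, $f(0)$ is estimated separately. We use two estimators of it. One is very accurate with high probability, and the other very rarely overshoots. For the risk $\mathcal R_n$ we choose between them according to how much roughness the data display.

### 1.5. Summary and results.

A. One estimator has $\overline{\lim}\,\|\hat G_n-G\|/r_n\le1$ a.s., for every $G$ in every class $\mathcal G(\alpha,L,\mu)$. On no class can the constant 1 be lowered (theorems 5.2 and 2.5).

B. For any preassigned partitions, each class contains a $G$ with $\overline{\lim}\,\|\tilde G_n-G\|/r_n\ge2^{1-q}$ a.s. (theorem 2.6). In terms of sample size this is a factor $2^{1+1/\alpha}\ge4$.

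C. If $\mu(G)$ is known, one estimator has $\mathcal R_n\to1$ for all classes and all $p$ (theorem 5.3).

D. Our main result concerns unknown $\mu(G)$. Every estimator which keeps the rate at $\gamma$ has $\underline{\lim}\,\mathcal R_n\ge\max(1,\rho)$ on each class with $\alpha\le\gamma$. An estimator depending only on $p$ and $\gamma$ attains all these bounds at once (theorem 5.4).

For $\gamma=1$ we have $\rho\le1$ if and only if $p(1-\alpha)2^{1+1/\alpha}\le3\alpha$. The threshold is $\alpha\approx0.657$ for $p=1$ and $\alpha\approx0.767$ for $p=2$.

Exact constants in supremum norm, without monotonicity, are due to Korostelev (1993) and, for densities, to Korostelev and Nussbaum (1999). We use their kernels, and the benchmark theorem 2.5 adapts their method. For $\alpha=1$, the constant in $r_n$ corresponds to theirs with the Lipschitz constant halved. Lepski (1992) showed that exact adaptation of the supremum norm risk over unrestricted Hölder classes is impossible in white noise. By C and D, monotonicity removes this obstruction in our model, and the unknown $f(0)$ restores it only when $\rho>1$.

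Under monotonicity, the closest results are those of Durot, Kulikov and Lopuhaä (2012) and of Dümbgen (2003). The former obtain the limit law of the uniform error of Grenander's estimator, away from the boundary, for smooth strictly decreasing densities. Their constant agrees with B at $\alpha=1$. The latter obtains confidence bands in white noise which adapt in rate, with sharp constants for differentiable functions. The band used in theorem 5.4 is of his type. Neither paper gives a point estimator with the minimax constant. For estimation of $f(0)$ alone, see Woodroofe and Sun (1993).

The two-point argument in 2.7 follows Lepski (1990) and Brown and Low (1996). Thresholds depending on the bandwidth, as in chapter 4, appear in Lepski and Spokoiny (1997). The idea of combining one affine estimator for each ordered pair of classes appears in Cai and Low (2005) and Juditsky and Nemirovski (2020).

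### 1.6. Notation.

Positive constants $C,c$ and all $O$- and $o$-terms are uniform over $G$ in the class at hand. Inequalities are asserted for large $n$. Where no $p$ is specified, take $p=1$. Put

$$\Psi(H)=\int_0^\infty(H-Lt^\alpha)_+^2\,dt=\frac{2\alpha^2L^{-1/\alpha}}{(\alpha+1)(2\alpha+1)}\,H^{1/q}.$$

Then, for $a>0$,

$$\text{(i)}\qquad n\Psi(ar_n)/\mu=4q\,(a/2)^{1/q}\log n .$$

We use Bernstein's inequality in the following form. If $Y$ is an average of $n$ i.i.d. variables with values in an interval of length $w$, and $\operatorname{Var}Y\le v$, then

$$P[|Y-EY|>x]\le2\exp\{-x^2/(2v+2wx/(3n))\}.$$

## 2. Lower bounds.

### 2.1. Introduction.

After two standard lemmas, we construct lifetime distributions with many short steep pieces. They give the bounds in A and B. The bound $\rho$ comes from a single steep piece at the origin.

**Lemma 2.2.** *There is an event $\Omega_1$, of probability at least $1-n^{-p-1}$, on which the following hold.*

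(a) *If $0\le\phi\le1$, the sets $\{\phi>y\}$ are intervals, and $m=\int\phi\ge n^{-1}\log n$, then $|\int\phi\,d(F_n-F)|\le C(m\log n/n)^{1/2}$.*

(b) *If $\psi$ is absolutely continuous and vanishes outside an interval of length $\ell\ge n^{-1}\log n$, then $|\int\psi\,d(F_n-F)|\le C\|\psi'\|_1(\ell\log n/n)^{1/2}$.*

*Proof.* Let $\Omega_1$ be the event that, for all intervals $I$,

$$|F_n(I)-F(I)|\le C\{(F(I)\log n/n)^{1/2}+\log n/n\}.$$

To bound its probability we may take $F$ uniform on $[0,1]$. Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$. Any other interval lies between two of these whose lengths differ by at most $2/n$. For large $C$ this gives the stated probability.

Now recall that $f\le1/\mu_0$. For (a), integrate over the level sets of $\phi$ and use Jensen's inequality. For (b), integrate by parts. □

**Lemma 2.3.** *Let probability measures $P,Q$, an integer $k$ and an event $A$ depend on $n$. Put $g=dQ/dP-1$ and $\chi^2(Q,P)=\int g^2dP$. Suppose that $\sup|g|\to0$ and $k\chi^2(Q,P)\le(2a+o(1))\log n$. If $Q^k(A)$ is bounded away from 0, then $P^k(A)\ge n^{-a-o(1)}$.*

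*Proof.* Under $Q^k$ the log likelihood ratio has mean $(\frac12+o(1))k\chi^2$ and variance $O(\log n)$. For each $\varepsilon>0$ it is therefore below $(a+\varepsilon)\log n$ with probability tending to 1. Hence $P^k(A)\ge n^{-a-\varepsilon}(Q^k(A)-o(1))$. □

### 2.4. Ramps and blocks.

Divide $J_n=[1/\log n,\,2/\log n)$ into $N=\lfloor 1/(r_n\log^2n)\rfloor=n^{q+o(1)}$ equal *cells*, of length $D\sim r_n\log n$. If $H\asymp r_n$ and $Lh^\alpha=H$, then

$$\text{(i)}\qquad h=o(D),\qquad nH^2h\asymp\log n .$$

A *ramp* is a nondecreasing function which satisfies the Hölder condition of 1.3, vanishes to the left of an interval (its base), and is constant to the right of it. A *block of order $n$* is a sum of ramps of height at most $6r_n$ whose bases, enlarged by a margin $D/20$ on each side, are disjoint and lie in $J_n$. Its total height is at most $60/\log^2n$.

Let $\Gamma$ be a sum of finitely or infinitely many blocks, of orders $n_j$ with $n_1$ large and $n_{j+1}\ge n_j^2$. Then $\Gamma$ satisfies the Hölder condition. Indeed, suppose that $[x,y]\subset[0,1]$ meets two or more bases. It then contains a margin of each base that it meets. Since $6r_n\le LD/20$, we get $\Gamma(y)-\Gamma(x)\le L(y-x)\le L(y-x)^\alpha$.

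For $d\ge2/\log n_1$ put

$$G(x)=\max\{\Gamma(x),\ \min(1,L(x-d)_+^\alpha)\}.$$

The mean of $G$ is below $\mu$ at $d=2/\log n_1$, and increases continuously to infinity with $d$. Choose $d$ so that $\mu(G)=\mu$. Then $G\in\mathcal G(\alpha,L,\mu)$, and $d$ depends on $\Gamma$ only through $\Gamma(\infty)$ and $\int_0^\infty(\Gamma(\infty)-\Gamma)$.

Consider the sample size $n=n_j$. On $J_n$ we have $G\le80/\log^2n$. By lemma 2.2 and (i), on $\Omega_1$ the number $k$ of observations in each cell satisfies

$$\text{(ii)}\qquad k=nF(\text{cell})(1+o(r_n))\sim nD/\mu .$$

Given these numbers, the samples in different cells are independent. All estimates below are uniform in the cell, in counts satisfying (ii), and in the blocks of other orders.

**Theorem 2.5.** *Let $(\hat G_n)$ be any estimators. They may depend on $\alpha$, $L$ and $\mu(G)$.*

(a) *For $0<\theta<1$, $\ \sup_{G\in\mathcal G(\alpha,L,\mu)}P[\|\hat G_n-G\|\ge\theta r_n]\to1$.*

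(b) *For some $G\in\mathcal G(\alpha,L,\mu)$, $\ \overline{\lim}\,\|\hat G_n-G\|/r_n\ge1$ a.s.*

*Proof.* Put $H=2\theta r_n=Lh^\alpha$. To the $i$-th cell $[z_i,z_i+D)$ attach a bit $\xi_i$ and the point $c_i=z_i+D/4$. Place two ramps in the cell, as follows.

- If $\xi_i=0$, use $\min\{H,L(x-c_i)_+^\alpha\}$ and the linear ramp of height $H$ with base $[z_i+D/2,z_i+3D/4]$.
- If $\xi_i=1$, use $(H-L(c_i-x)_+^\alpha)_+$ and the same linear ramp moved to the right by $2\alpha h/(\alpha+1)$.

The first ramps differ by $(H-L|x-c_i|^\alpha)_+$. The integral of this difference is cancelled exactly by the shift of the linear ramp. So $\xi_i$ affects neither $G$ outside the cell nor the probability of the cell. The squared $L_2$ distance between the two versions of $G$ is

$$2\Psi(H)+O(H^2h^2/D)\sim2\Psi(H).$$

Let $P_0,P_1$ be the two conditional laws of an observation in the cell, and let $Q=(P_0+P_1)/2$. By 1.6.(i), for $e=0,1$,

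$$k\chi^2(Q,P_e)\sim n\Psi(H)/(2\mu)=2q\theta^{1/q}\log n .$$

Any test gives one of its two answers with $Q^k$-probability at least $1/2$. By lemma 2.3, the Bayes error for a fair bit $\xi_i$ is at least $n^{-q\theta^{1/q}-o(1)}$.

Let the bits be independent and fair. They are then independent given the data, and the chance of guessing all of them is at most

$$\big(1-n^{-q\theta^{1/q}-o(1)}\big)^N+o(1)\to0 .$$

The two possible values of $G(c_i)$ differ by $H$. So an estimator with error below $H/2$ determines every bit. This proves (a).

For (b), take $\theta_j\uparrow1$. Take $n_j$ so large that the chance just bounded is at most $2^{-j}$, whatever the other blocks are. Use independent fair bits in all the blocks, and apply the Borel–Cantelli lemma and Fubini's theorem. □

**Theorem 2.6.** *For any sequence of nonrandom partitions, both conclusions of theorem 2.5 hold for $\tilde G_n$ with $2^{1-q}r_n$ in place of $r_n$.*

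*Proof.* Fix $\theta<1$ and a small $\eta>0$. Put $H=\theta2^{1-q}r_n=Lh^\alpha$ and $S=1-G$.

In the middle third of the $i$-th cell choose a partition point $s_i$. If there is none, let $s_i$ be the centre of the cell. Use the ramp $(3H-L(s_i-x)_+^\alpha)_+$ for odd $i$, and $\min\{3H,L(x-s_i)_+^\alpha\}$ for even $i$. If some middle third contains no partition point, then $\tilde G_n$ is constant across a ramp, and its error is at least $3H/2$. So assume that every $s_i$ is a partition point.

Let $i$ be odd and $s=s_i$. For $0<t\le s$ put $Z(t)=\mu F_n[s-t,s)/t$. If $M$ is a large constant, then on $\Omega_1$

$$\text{(i)}\qquad Z(t)\ge S(s)+3H(1-3^{1/\alpha}/M)-CH/\sqrt M\ge S(s)+H\qquad(t\ge Mh).$$

Let $A_i$ be the event that $Z(t)\ge S(s)+(1-\eta)H$ for $\eta h\le t\le Mh$. It depends only on the observations in the cell.

Let $P$ be the conditional law on the cell. Let $Q$ have density on the cell proportional to

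$$S(x)+(H-L|x-s|^\alpha)_+1_{\{x<s\}} .$$

This function is at least $S(s)+H$ to the left of $s$, and its integral is $\mu F(\text{cell})(1+o(H))$. By 2.4.(ii), the mean of $Z(t)$ under $Q^k$ is therefore at least $S(s)+H-o(H)$ for $t\le Mh$.

Under $Q^k$, the centred count of $[s-t,s)$ divided by $1-Q[s-t,s)$ is a martingale in $t$. Its variance at $t=Mh$ is $O(nh)$. By Kolmogorov's inequality, $Z$ deviates from its mean by $O_P((nh)^{-1/2})=o_P(H)$, uniformly on $[\eta h,Mh]$. Thus $Q^k(A_i)\to1$. Also

$$k\chi^2(Q,P)\le(1+o(1))\,n\Psi(H)/\mu\sim2q\theta^{1/q}\log n .$$

Lemma 2.3 gives $P^k(A_i)\ge n^{-q\theta^{1/q}-o(1)}$. Hence, with probability tending to 1, both $\Omega_1$ and some $A_i$ with odd $i$ occur.

For that $i$ put $x=s_i-\eta h$, so that $S(x)=S(s_i)+\eta^\alpha H$. Taking $t_j=s_i$ in 1.2.(i), we obtain from (i) and $A_i$ that

$$\mu\tilde f_n(x)\ge S(x)+H',\qquad H'=(1-\eta-\eta^\alpha)H .$$

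For even $i$, use the intervals $[s,s+t)$, subtract the bump to the right of $s$, and take $s$ as the left endpoint in 1.2.(i). The same argument gives, with probability tending to 1, a point $y$ with $\mu\tilde f_n(y)\le S(y)-H'$.

If $\mu\tilde f_n(0)\le1$, then $1-\tilde G_n(x)\ge S(x)+H'$. Otherwise $1-\tilde G_n(y)\le S(y)-H'$. In both cases $\|\tilde G_n-G\|\ge H'$, which proves (a). For (b), combine blocks with $\theta_j\uparrow1$, $\eta_j\downarrow0$ and failure probabilities at most $2^{-j}$. □

**Proposition 2.7.** *If $\alpha<\gamma\le1$ and $(\hat G_n)$ keeps the rate at $\gamma$, then $\underline{\lim}\,\mathcal R_n(\hat G_n)\ge\rho$.*

*Proof.* Fix $\theta<1$ and put $H=\theta\rho r_n=Lh^\alpha$. Choose $L_1<L$ and $\delta>0$ so that a variable $Y$ with distribution function $\min(1,L_1x^\alpha)$ has $EY+2\delta<\mu$. Let $U$ be uniform on $[0,\delta]$ and independent of $Y$. Let $G_0$ be the distribution function of $d+Y+U$, and put

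$$G_1(x)=\min(Lx^\alpha,H)+(1-H)G_0(x).$$

Choose $d=d_n$ so that $\mu(G_1)=\mu$. Then $\mu(G_0)\to\mu$ and $d\ge\delta$.

The function $G_0$ has Lipschitz constant $1/\delta$, so it stays in a fixed class $\mathcal G(\gamma,L',\mu')$. It also has Hölder constant $L_1$ for the exponent $\alpha$. If $[x,y]$ meets both $[0,h]$ and $[d,\infty)$, then $y-x\ge\delta/2$ and $H\le(L-L_1)(y-x)^\alpha$. It follows that $G_1\in\mathcal G(\alpha,L,\mu)$. Note that $\|G_1-G_0\|=H$.

Let $P_0,P_1$ be the corresponding laws of a residual life. The ratio $dP_1/dP_0$ is proportional to $1+(H-Lx^\alpha)_+/(1-H)$. Hence

$$n\chi^2(P_1,P_0)\le(1+o(1))\,n\Psi(H)/\mu\sim2p(q_\gamma-q)\theta^{1/q}\log n .$$

Let $A=[\|\hat G_n-G_1\|\le\theta H]$. Suppose that $P_1^n(A)$ is bounded away from 0 along a subsequence. Along it, lemma 2.3 gives

$$E_{G_0}\|\hat G_n-G_0\|^p\ge\{(1-\theta)H\}^pP_0^n(A)\ge n^{-pq-p(q_\gamma-q)\theta^{1/q}-o(1)} .$$

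This contradicts the hypothesis. So $P_1^n(A)\to0$ and $\underline{\lim}\,\mathcal R_n\ge\theta^2\rho$. Let $\theta\uparrow1$. □

## 3. A penalized min-max formula.

### 3.1. Introduction.

In this chapter we estimate $f$, given a value for $f(0)$. From now on $G\in\mathcal G(\alpha,L,\mu)$ and $B=f(0)\in[1/\mu,1/\mu_0]$. We extend $f$ by the constant $B$ on $(-\infty,0)$; the measure $F$ is unchanged.

Let $r\le r_n$ be obtained by writing $\mu(G)$ for $\mu$ in $r_n$. Put $u=Br$ and $h=(2r/L)^{1/\alpha}$. Then

$$\text{(i)}\qquad |f(x)-f(y)|\le2u\,(|x-y|/h)^\alpha,\qquad u^2=\frac{\alpha+1}{2\alpha}\,\frac{B\log n}{nh}.$$

The quantities $r$, $u$ and $h$ are used only in the proofs.

**Definition 3.2.** For $t\in\mathcal W=[n^{-1}e^{\sqrt{\log n}},\,n^{-1/4}]$ and $y\ge0$ put

$$\beta=\beta(t)=\frac{\log(nt)}{2\log(1/t)},\qquad \phi_t(y)=(1-(y/t)^{\beta})_+,\qquad m_t=\int_0^\infty\phi_t=\frac{t\beta}{\beta+1}.$$

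With $\bar B=n^{1/4}F_n[0,n^{-1/4})$, define the penalty

$$\pi(t)=\frac{\beta+1}{2\beta+1}\Big(\frac{\beta+1}{2\beta}\,\frac{\bar B\log n}{nt}\Big)^{1/2}.$$

Let $\phi_{a,b}(y)$ equal $\phi_a(-y)$ for $y<0$ and $\phi_b(y)$ for $y\ge0$. For a number $v$, let $\nu_v$ be $F_n$ plus $v$ times Lebesgue measure on $(-\infty,0)$. For $x\ge0$ define

$$f_v^*(x)=\min_{a\in\mathcal W}\ \max_{b\in\mathcal W}\Big\{\frac{\int\phi_{a,b}(y-x)\,\nu_v(dy)}{m_a+m_b}+\pi(a)-\pi(b)\Big\}.$$

*Remarks.*

A. Clearly $\|f_v^*-f_B^*\|\le|v-B|$.

B. The function $\beta$ is increasing, with values between $1/(2\sqrt{\log n})$ and $3/2$. Since $h=n^{-1/(2\alpha+1)+o(1)}$, we have $\beta(t)\to\alpha$ uniformly on $[h/\log n,\,h\log n]$. In particular $m_t\ge ct$ for $t\ge h$.

C. On $\Omega_1$ we have $\bar B=B(1+O(n^{-\alpha/4}))$. Hence $\pi(t)\ge cu\sqrt{h/t}$ on $\mathcal W$, and $\pi(sh)=(1-q+o(1))u/\sqrt s$ locally uniformly in $s>0$.

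D. Put $Z_{a,b}(x)=(m_a+m_b)^{-1}\int\phi_{a,b}(y-x)\,(F_n-F)(dy)$. By lemma 2.2.(a), on $\Omega_1$,

$$\|Z_{a,b}\|\le Cu\sqrt{h/\max(a,b)}\qquad\text{when }\max(a,b)\ge h .$$

**Lemma 3.3.** *Fix $M\ge1$ and $\varepsilon>0$. Let $\mathcal J$ be a nonrandom set of $O(n^q)$ integers. For some $c>0$, with probability at least $1-n^{-c}$,*

$$|Z_{h,sh}(x)|\le\big(2q\sqrt{2/(1+s)}+\varepsilon\big)u$$

*for all $s\in[1/M,M]$ and all $x=(j+z)h$ with $j\in\mathcal J$, $z\in[0,1]$. The same holds for $Z_{sh,h}$.*

*Proof.* Put $Y_j(K)=h^{-1}\int K(y/h-j)\,(F_n-F)(dy)$. Then $Z_{h,sh}(x)=Y_j(K^{(n)}_{s,z})$, where

$$K^{(n)}_{s,z}(y)=h\,\phi_{h,sh}(h(y-z))/(m_h+m_{sh}).$$

Let $K_{s,z}$ be this kernel with both exponents replaced by $\alpha$. All these kernels vanish outside $[-1,M+1]$. By Scheffé's lemma, their derivatives depend continuously in $L_1$ on $s$, $z$ and the two exponents.

On $\Omega_1$, lemma 2.2.(b) gives $|Y_j(K)|\le C_Mu\|K'\|_1$ for any difference $K$ of two such kernels. By compactness and remark 3.2.B, it thus suffices to prove the stated bound, with $\varepsilon/2$, for $Y_j(K_{s,z})$ and a fixed finite set of pairs $(s,z)$.

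We have

$$\operatorname{Var}Y_j(K_{s,z})\le\frac{B}{nh}\int K_{s,z}^2=\frac{B}{nh}\,\frac{2(\alpha+1)}{(2\alpha+1)(1+s)}=\frac{\big(2qu\sqrt{2/(1+s)}\big)^2}{2q\log n}.$$

The summands are $O(1/h)$, and $u\to0$. So Bernstein's inequality bounds each failure probability by $2n^{-q-c'}$ for some $c'>0$. Sum over $\mathcal J$ and over the finite set. The kernels for $Z_{sh,h}$ are mirror images. □

**Theorem 3.4.** (a) *On $\Omega_1$, $\|f_B^*-f\|\le Cu$.*

(b) *For each $\varepsilon>0$ there is $c>0$ such that $P[\|f_B^*-f\|>(1+\varepsilon)u]\le n^{-c}$.*

*Proof.* We work on $\Omega_1$. Since $f$ is nonincreasing, every $a\in\mathcal W$ gives

$$\text{(i)}\qquad f_B^*(x)-f(x)\le\max_b\{\Delta_{a,b}(x)+|Z_{a,b}(x)|+\pi(a)-\pi(b)\},$$

where

$$\Delta_{a,b}(x)=\frac1{m_a+m_b}\int_0^a\phi_a(y)\{f(x-y)-f(x)\}\,dy .$$

Fixing $b$ instead of $a$ gives a bound for $f(x)-f_B^*(x)$ which is the mirror image of (i), with $f(x)-f(x+y)$ in the integral. The argument below applies to it unchanged, so we treat only (i).

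Taking $a=h$ proves (a). For (b), let $M$ be a large integer; the constants $C,c$ in cases 1 to 3 do not depend on it. Call $x$ *steep* if $f(x-Mh)-f(x)>u/2$.

*Case 1: $x$ is not steep.* Take $a=Mh$. The right side of (i) is at most $u/2+Cu/\sqrt M\le u$.

In the remaining cases $x$ is steep, and we take $a=h$. We bound the expression in braces in (i).

*Case 2: $b>Mh$.* It is at most $Cu/M+Cu/\sqrt M+(1-q+o(1))u\le u$.

*Case 3: $b<h/M$.* It is at most $Cu-cu\sqrt M\le0$.

*Case 4: $b=sh$ with $1/M\le s\le M$.* If $[jh,(j+1)h]$ contains a steep point, then $f((j-M)h)-f((j+1)h)>u/2$. These differences sum over $j$ to at most $(M+1)B$. So there are at most $2(M+1)/r=O(n^q)$ such $j$, and lemma 3.3 covers all steep points.

Integrating the Hölder bound in 3.1.(i) gives

$$\Delta_{h,sh}(x)\le\frac{(2+o(1))\,u}{(2\alpha+1)(1+s)} .$$

Outside an event of probability $n^{-c}$, the expression in braces is therefore at most $(\varepsilon+o(1))u$ plus

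$$\text{(ii)}\qquad \frac{u}{2\alpha+1}\Big\{\frac2{1+s}+2\alpha\sqrt{\frac2{1+s}}+(\alpha+1)\Big(1-\frac1{\sqrt s}\Big)\Big\}.$$

Now $2/(1+s)\le1/\sqrt s$. Also $2\sqrt{2/(1+s)}\le1+1/\sqrt s$, by the convexity of $t^{-1/2}$. After these substitutions the terms in $1/\sqrt s$ cancel, and (ii) is at most $u$. Since $\varepsilon$ is arbitrary, (b) follows. □

## 4. Estimation at 0.

### 4.1. Introduction.

Fix $p>0$ and $\gamma\in[\alpha,1]$. Let $\mathcal V$ consist of the points $e^{-j/\log n}$, $j\in\mathbb N$, which lie in $\mathcal W$. There are at most $\log^2n$ of them. For $t\in\mathcal V$ and $\kappa\in\{0,p\}$ put

$$T_t=\frac1{m_t}\int_0^\infty\phi_t\,dF_n,\qquad \sigma_t^2=\frac{2(\beta+1)}{(2\beta+1)\,nt},$$

$$\lambda_\kappa(t)=\frac\kappa2\log_+\!\Big(\frac{n^{2q_\gamma}}{nt}\Big)+\sqrt{\log n},\qquad \tau_\kappa(t)=\sigma_t\sqrt{2\bar B\lambda_\kappa(t)} .$$

Our two estimators of $B$ are

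$$B_\kappa=\max_{t\in\mathcal V}\{T_t-\tau_\kappa(t)\},\qquad\kappa\in\{0,p\}.$$

Note that $B_p\le B_0$, and that $B_0$ depends on neither $p$ nor $\gamma$. Put $V=(B_p-B)_+$ and $\delta_n=\exp(-\frac12\sqrt{\log n})$.

**Proposition 4.2.** (a) *There is an event $\Omega_2\subset\Omega_1$, of probability at least $1-\delta_n$, on which*

$$B-o(u)\le B_0\le B,\qquad B-(\rho+o(1))u\le B_p\le B .$$

(b) *On $\Omega_1$, $B_p\ge B-Cu$. Further, $E[V^p;\Omega_1]\le n^{-pq_\gamma}\delta_n$.*

*Proof.* We have $ET_t\le B$ and $\operatorname{Var}T_t\le B\sigma_t^2$. The summands of $T_t$ lie in $[0,1/m_t]$, and $t/m_t\le5\sqrt{\log n}$.

Apply Bernstein's inequality, replacing $\bar B$ by its nonrandom lower bound on $\Omega_1$. We have $nt\ge e^{\sqrt{\log n}}$ and $\lambda_\kappa=O(\log n)$. So the second term in Bernstein's denominator is $o(1/\log n)$ times the first, and

$$\text{(i)}\qquad P[\,|T_t-ET_t|>\tau_\kappa(t),\ \Omega_1]\le3e^{-\lambda_\kappa(t)} .$$

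Let $\Omega_2$ be the part of $\Omega_1$ on which $|T_t-ET_t|\le\tau_0(t)$ for all $t\in\mathcal V$. By (i) it has the stated probability, and $B_0\le B$ on it.

For $t=sh\in\mathcal V$ with $1/\log n\le s\le\log n$, formula 3.1.(i) gives, on $\Omega_1$,

$$\text{(ii)}\qquad B-ET_t\le(1+o(1))\frac{2s^\alpha u}{2\alpha+1},\qquad \tau_\kappa(t)^2\sim\frac{8qu^2\lambda_\kappa(t)}{s\log n}.$$

On $\Omega_2$ we have $B-B_\kappa\le B-ET_t+\tau_0(t)+\tau_\kappa(t)$.

If $\kappa=0$ or $\alpha=\gamma$, take $s\sim(\log n)^{-1/4}$. Then $\lambda_\kappa(t)=O(\sqrt{\log n})$, and all three terms are $o(u)$.

If $\kappa=p$ and $\alpha<\gamma$, take $s\to(\rho/2)^{1/\alpha}$. Then

$$\lambda_p(t)/\log n\to p(q_\gamma-q)=2q(\rho/2)^{1/q},$$

so that $\tau_p(t)\sim2q\rho u$. The sum of the three terms is at most

$$\Big(\frac{\rho}{2\alpha+1}+2q\rho+o(1)\Big)u=(\rho+o(1))u .$$

This proves (a).

On $\Omega_1$, lemma 2.2.(a) gives $|T_t-ET_t|\le C(\log n/(nm_t))^{1/2}$. With $t\sim h$ and (ii), this proves the first part of (b).

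Finally, if $V>0$, then the maximizing $t$ satisfies $T_t-ET_t>\tau_p(t)$ and $V\le T_t-ET_t$. By (i),

$$E[V^p;\Omega_1]\le C\sum_{t\in\mathcal V}(\log n)^p(nt)^{-p/2}e^{-\lambda_p(t)}\le C(\log n)^{p+2}\,n^{-pq_\gamma}e^{-\sqrt{\log n}} .\qquad\square$$

## 5. Application to renewal processes.

### 5.1. Introduction.

We now return to $G$. Every estimator in this chapter is truncated to $[0,1]$, and is set to 0 if its denominator is not positive. Taking its running supremum would make it nondecreasing without increasing its error.

For any function $g$ and any $v>0$,

$$\text{(i)}\qquad \|(1-g/v)-G\|\le(\|g-f\|+|v-B|)/v .$$

Put $G_n^*=1-f^*_{B_0}/B_0$. This estimator depends on the observations alone.

**Theorem 5.2.** *Let $n'$ be the largest number of the form $\lfloor e^{\sqrt j}\rfloor$, $j\in\mathbb N$, which does not exceed $n$. For every class $\mathcal G(\alpha,L,\mu)$ and every $G$ in it,*

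$$\overline{\lim}\ \|G^*_{n'}-G\|/r_n\le1\quad\text{a.s.}$$

*Proof.* Combine 5.1.(i), remark 3.2.A, theorem 3.4.(b) and proposition 4.2.(a). For each $\varepsilon>0$, uniformly over the class,

$$\text{(i)}\qquad P[\|G_n^*-G\|>(1+\varepsilon)r_n]\le2\delta_n .$$

These bounds are summable along $n=\lfloor e^{\sqrt j}\rfloor$, and $r_{n'}/r_n\to1$. □

**Theorem 5.3.** *If $\mu(G)=1/B$ is known, then $\mathcal R_n(1-f_B^*/B)\to1$ for every class and every $p>0$.*

*Proof.* By theorem 3.4, the $p$-th moment of the error is at most

$$(1+\varepsilon)^pr_n^p+Cr_n^pn^{-c}+n^{-p-1}.$$

The lower bound is theorem 2.5.(a). □

**Theorem 5.4.** *Fix $p>0$ and $\gamma\in(0,1]$, and consider estimators which are not given $\mu(G)$.*

(a) *If $(\hat G_n)$ keeps the rate at $\gamma$, then $\underline{\lim}\,\mathcal R_n(\hat G_n)\ge\max(1,\rho)$ on every class $\mathcal G(\alpha,L,\mu)$ with $\alpha\le\gamma$.*

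(b) *There are estimators $G_n^\circ$, depending only on $p$, $\gamma$ and the observations, which keep the rate at $\gamma$ and satisfy $\mathcal R_n(G_n^\circ)\to\max(1,\rho)$ on every such class.*

*Proof.* Statement (a) follows from theorem 2.5.(a) and proposition 2.7.

For (b), define a band for $f$ and its width $R$ by

$$\underline f(x)=\max_{b\in\mathcal V}\Big\{\frac{F_n[x,x+b)}b-\frac{\log n}{\sqrt{nb}}\Big\},$$

$$\overline f(x)=B_p\wedge\min_{a\in\mathcal V,\ a\le x}\Big\{\frac{F_n[x-a,x)}a+\frac{\log n}{\sqrt{na}}\Big\},\qquad R=\|(\overline f-\underline f)_+\| .$$

An empty minimum is $+\infty$. Put

$$G_n^\circ=\begin{cases}G_n^*,&\text{if }B_0-B_p\le R\log n,\\ 1-\overline f/B_p,&\text{otherwise.}\end{cases}$$

On $\Omega_1$, lemma 2.2.(a) and the monotonicity of $f$ give $\underline f\le f$ and $\overline f\ge f\wedge B_p$. Since also $\overline f\le B_p$,

$$\text{(i)}\qquad 0\le\overline f-f\wedge B_p\le R .$$

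Take $a=b\sim h$ in the band, and use $\overline f\le B+V$ for $x<a$. This shows that, on $\Omega_1$,

$$\text{(ii)}\qquad R\le Cu\sqrt{\log n}+V .$$

*The typical error.* Fix $\varepsilon>0$. Let $\Omega_3$ be the part of $\Omega_2$ on which $\|G_n^*-G\|\le(1+\varepsilon)r_n$. By 5.2.(i), its complement has probability at most $3\delta_n$.

Suppose that $\Omega_3$ occurs and the second branch is used. Then $R\le(B_0-B_p)/\log n=o(u)$. Since $B_p\le B$,

$$0\le\frac{f\wedge B_p}{B_p}-\frac fB\le\frac{B-B_p}B\le(\rho+o(1))\,r .$$

Together with (i), this shows that on $\Omega_3$, in either branch,

$$\text{(iii)}\qquad \|G_n^\circ-G\|\le(\max(1,\rho)+\varepsilon)\,r_n .$$

*The exceptional error.* On $\Omega_1$, proposition 4.2.(b) gives $|B_p-B|\le Cu+V$ and $B_0\ge B_p\ge B/2$.

In the first branch, $|B_0-B|\le|B_p-B|+R\log n$. Also $\|f^*_{B_0}-f\|\le Cu+|B_0-B|$, by theorem 3.4.(a) and remark 3.2.A. In the second branch, $\|\overline f-f\|\le R+|B_p-B|$ by (i).

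By (ii) and 5.1.(i), in either branch,

$$\|G_n^\circ-G\|\le C(u+V)\log^2n\quad\text{on }\Omega_1 .$$

The error never exceeds 1. Since $q_\gamma\ge q$, proposition 4.2.(b) now gives

$$E[\|G_n^\circ-G\|^p;\,\Omega_3^c]\le C(\log n)^{2p}(u^p+n^{-pq_\gamma})\,\delta_n+n^{-p-1}=o(r_n^p).$$

With (iii), this proves $\overline{\lim}\,\mathcal R_n(G_n^\circ)\le\max(1,\rho)$. The case $\alpha=\gamma$ shows that $(G_n^\circ)$ keeps the rate at $\gamma$. Statement (a) then gives the matching lower limit. □

## Bibliography.

Brown, L.D. and M.G. Low (1996). "A constrained risk inequality with applications to nonparametric functional estimation". Ann. Statist., 24, pp. 2524-2535.

Cai, T.T. and M.G. Low (2005). "On adaptive estimation of linear functionals". Ann. Statist., 33, pp. 2311-2343.

Cox, D.R. (1969). "Some sampling problems in technology". In N.L. Johnson and H. Smith, Jr. (eds.), "New developments in survey sampling", pp. 506-527. Wiley-Interscience.

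Dümbgen, L. (2003). "Optimal confidence bands for shape-restricted curves". Bernoulli, 9, pp. 423-449.

Durot, C., V.N. Kulikov and H.P. Lopuhaä (2012). "The limit distribution of the $L_\infty$-error of Grenander-type estimators". Ann. Statist., 40, pp. 1578-1608.

Juditsky, A. and A. Nemirovski (2020). "Near-optimal recovery of linear and N-convex functions on unions of convex sets". Information and Inference, 9, pp. 423-453.

Korostelev, A.P. (1993). "An asymptotically minimax regression estimator in the uniform norm up to exact constant". Theory Probab. Appl., 38, pp. 737-743.

Korostelev, A. and M. Nussbaum (1999). "The asymptotic minimax constant for sup-norm loss in nonparametric density estimation". Bernoulli, 5, pp. 1099-1118.

Lepski, O.V. (1990). "On a problem of adaptive estimation in Gaussian white noise". Theory Probab. Appl., 35, pp. 454-466.

Lepski, O.V. (1992). "On problems of adaptive estimation in white Gaussian noise". Adv. Soviet Math., 12, pp. 87-106.

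Lepski, O.V. and V.G. Spokoiny (1997). "Optimal pointwise adaptive methods in nonparametric estimation". Ann. Statist., 25, pp. 2512-2546.

Watelet, L. "Nonparametric estimation with application to renewal processes". M.Sc. thesis, University of Ottawa.

Woodroofe, M. and J. Sun (1993). "A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing". Statist. Sinica, 3, pp. 501-515.
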